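\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sym}{\mathcal{M}^{\mathrm{sym}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Universal positive sketches of SDPs and the rank-$\sqrt D$ barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the smallest dimension $d$ to which one fixed positive linear map can compress real symmetric $D\times D$ matrices, for three tasks that arise in sketching semidefinite programs (SDPs).
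Preserving the Hilbert-Schmidt products of all matrices of rank at most $r$, with a fixed relative error of at most $1/4$, takes $d=\Theta(\min\{D,(rD)^{2/3}\})$. We also find the optimal worst-case dimension for $m>r$ such matrices.
Deciding by a linear matrix inequality whether a matrix of rank at most $r$ is positive semidefinite takes $d=\Theta(\min\{D,r\sqrt D\})$ for $r\geq2$, even with auxiliary variables.
For both tasks, $d=o(D)$ is possible exactly when $r=o(\sqrt D)$.
Finally, the guarantees of Bluhm and Stilck Fran\c{c}a on the value of a sketched SDP, with accuracy $\epsilon\leq1/8$, can be made to hold for all instances at once, and the optimal dimension for this is $\Theta(\min\{D,\sqrt D/\epsilon\})$.
Our maps are found by a random choice and are not explicit.

\medskip
\noindent\textbf{Keywords:} semidefinite programming; sketching; positive maps; low-rank matrices; lower bounds.

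\noindent\textbf{MSC Subjects:} \emph{Main:} 90C22 \emph{Secondary:} 15B48, 46B07, 68W20
\end{abstract}

\tableofcontents

\section{Introduction}

The time and memory needed to solve a semidefinite program (SDP) grow quickly with the dimension $D$ of its matrices. One remedy is to replace the problem by a smaller SDP, which can then be handed to any solver.

Bluhm and Stilck Fran\c{c}a \cite{BS19} do this with the map $X\mapsto SXS^T$, where $S$ is a $d\times D$ Johnson-Lindenstrauss transform. For matrices of total rank $k$, dimension $d=O(\epsilon^{-2}\log k)$ preserves Hilbert-Schmidt products up to $\epsilon$ times the product of the Schatten $1$-norms. A similar estimate is due to Stark and Harrow \cite{SH16}. From it, \cite{BS19} derives sketches for the feasibility of linear matrix inequalities (LMIs) and for the value of SDPs. In the other direction, \cite[Theorem 3.2]{BS19} states that a positive map needs $d=\Omega(D)$ if the error is to scale with the Schatten $2$-norms. The family used there contains a matrix of full rank.

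These results leave open what positive maps can achieve on data of low rank or small Schatten $1$-norm, which is the data the method is meant for. Moreover, the guarantees apply only to a problem that is fixed before $S$ is drawn. Let us call a sketch \emph{universal} if one map works for all inputs of a given class. For $d<D$, the map $X\mapsto SXS^T$ is not universal even in rank one, because $S$ has a kernel. We show that sums of such maps can be universal, and we prove matching lower bounds for all positive maps, whether completely positive or not.

For the Hilbert-Schmidt product, fix a relative error $\epsilon\leq1/4$ and consider $m>r$ matrices of rank at most $r$. We prove that the optimal worst-case dimension is of order
\[
\min\Big\{D,\ r+\big(rL\min\{L,D\}\big)^{1/3}\Big\},\qquad L=\min\{\log m,rD\},
\]
even if the map may depend on the matrices. The estimate of \cite{BS19,SH16} gives $O(r^2\log(mr))$ here. In rank one and for $\log m\leq D$, the Johnson-Lindenstrauss dimension $\log m$ is thus replaced by $(\log m)^{2/3}$. For a universal sketch the formula becomes $\min\{D,(rD)^{2/3}\}$. If the error is measured in Schatten $1$-norms, we also obtain the sharp dependence on $\epsilon\leq1/4$: the optimal universal dimension is of order $\min\{D,(D/\epsilon)^{2/3}\}$.

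For LMIs, we ask for a sketch that is positive semidefinite exactly when the input is, for all inputs of rank at most $r$, where $2\leq r\leq D$. No margin of infeasibility is assumed. The optimal dimension is of order $\min\{D,r\sqrt D\}$, and our bounds differ by a factor $2+o(1)$ for $1\ll r\ll\sqrt D$. Once $r(r+1)/2>D$, not even one dimension can be saved. These lower bounds remain true if the sketched LMI has any number of auxiliary variables.

Both tasks therefore meet a barrier at rank $\sqrt D$. The barrier is caused by positivity. An unrestricted linear map with $d=O(\sqrt{rD})$ is a near isometry on matrices of rank at most $2r$ \cite{CP11}, so it compresses for all $r=o(D)$.

For the value of an SDP, we show that one map with $d=O(\sqrt D/\epsilon)$ gives the guarantees of \cite{BS19} for every instance, regardless of the number of constraints. For $\epsilon\leq1/8$, no linear map achieves this with $d$ of smaller order than $\min\{D,\sqrt D/\epsilon\}$.

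Our constructions are random completely positive maps, which have a long history in quantum information. Winter's identification codes \cite[Proposition 17]{Win04} already imply the last result for fixed $\epsilon$, over the complex numbers and with $d=O(\epsilon^{-2}\sqrt{D\log(1/\epsilon)})$. There we contribute only the optimal dependence on $\epsilon$. Harrow, Montanaro and Short \cite{HMS11} preserve the trace distance of a given pair of rank-$r$ states in dimension $O(\sqrt{rD})$, and rule out reduction in the $2$-norm by trace-preserving maps. The exponent $2/3$ is related to the fact that the Schatten $4$-class of $d\times d$ matrices has Dvoretzky dimension of order $d^{3/2}$ \cite{FLM77}, which was applied to quantum channels in \cite{ASW10}. That fact concerns the norms of images of rank-one matrices under completely positive maps. To our knowledge, neither the tight bounds for positive maps in terms of $r$, $m$ and $\epsilon$ nor the bounds for LMIs were known.

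Section \ref{sec:prelim} collects notation and standard tools. Sections \ref{sec:hs}, \ref{sec:lmi} and \ref{sec:value} treat the Hilbert-Schmidt product, LMIs and the value of SDPs, and can be read independently of each other. Section \ref{sec:memory} discusses the resulting costs.

\section{Preliminaries}\label{sec:prelim}

All matrices are real. We write $\M_{d,D}$ for the $d\times D$ matrices, $\Sym_D$ for the symmetric $D\times D$ matrices and $I$ for the identity. The relation $X\geq0$ means that $X$ is positive semidefinite. Schatten norms are denoted by $\|\cdot\|_p$, the Euclidean norm of a vector by $|\cdot|$, and the Hilbert-Schmidt product by $\ip AB=\Tr(A^TB)$. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. The manifold $\Gr(t,d)$ of $t$-dimensional subspaces of $\R^d$ has dimension $t(d-t)$.

A linear map $\Phi:\Sym_D\to\Sym_d$ is \emph{positive} if $X\geq0$ implies $\Phi(X)\geq0$. Its adjoint $\Phi^*$ is then positive too. All our upper bounds use the following maps.

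\begin{defi}[Gaussian sketch]
For $S=(S_1,\dots,S_K)$ with $S_k\in\M_{d,D}$ and for $u\in\R^D$, put
\[
\Phi_S(X)=\sum_{k=1}^KS_kXS_k^T,\qquad G_u=(S_1u,\dots,S_Ku)\in\M_{d,K}.
\]
We call $\Phi_S$ a Gaussian sketch with $K$ terms if the entries of $S$ are independent standard Gaussians.
\end{defi}

Note that $\Phi_S(uu^T)=G_uG_u^T$. For a Gaussian sketch and orthonormal $u_1,u_2,\dots$, the $G_{u_i}$ are independent standard Gaussian matrices. We use three standard facts.
\begin{itemize}
\item[(G1)] A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector exceeds $\E f+\Lambda t$ with probability at most $e^{-t^2/2}$. For locally Lipschitz $f$ we have $\Var f\leq\E|\nabla f|^2$ \cite{BLM13}.
\item[(G2)] A standard Gaussian $G\in\M_{a,b}$ satisfies $\E\|GM\|_\infty\leq\sqrt a\,\|M\|_\infty+\|M\|_2$ for each fixed $M$ \cite[Proposition 10.1]{HMT11}. For $a\geq b$, its smallest singular value has mean at least $\sqrt a-\sqrt b$ \cite{DS01}.
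\item[(G3)] For the same $G$, summing the variances of the entries gives $\E\|G^TG-aI\|_2^2=ab(b+1)$.
\end{itemize}

The unit sphere of $\R^D$ has a $\theta$-net with at most $(3/\theta)^D$ points for $0<\theta<1$. We also need nets of the set $\Sigma_{D,r}$ of matrices in $\Sym_D$ with rank at most $r$ and Schatten $2$-norm one.

\begin{lem}\label{lem:net}
For $0<\theta<1/2$, the set $\Sigma_{D,r}$ has a $\theta$-net with at most $(18/\theta)^{3rD}$ elements. If a linear map satisfies $a\leq\|\Phi(B)\|_2\leq b$ on this net, then
\[
a-2\theta\kappa\leq\|\Phi(B)\|_2\leq\kappa:=\frac b{1-2\theta}\qquad\text{for all }B\in\Sigma_{D,r}.
\]
\end{lem}
\begin{proof}
Without the symmetry requirement, \cite[Lemma 3.1]{CP11} gives a net of size $(9/\theta)^{(2D+1)r}$. Passing to a subset costs a factor $2$ in $\theta$. The difference between $B$ and its nearest net point has rank at most $2r$. It is therefore a sum of two symmetric matrices of rank at most $r$ and $2$-norm at most $\theta$. So the maximum $\kappa'$ of $\|\Phi(\cdot)\|_2$ on $\Sigma_{D,r}$ satisfies $\kappa'\leq b+2\theta\kappa'$, and the minimum is at least $a-2\theta\kappa'$.
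\end{proof}

\section{The optimal dimension for sketching the Hilbert-Schmidt product}\label{sec:hs}

\begin{defi}
Let $d_\epsilon(D,r,m)$ be the least $d$ such that, for all $B_1,\dots,B_m\in\Sym_D$ of rank at most $r$, some positive map $\Phi:\Sym_D\to\Sym_d$ satisfies
\begin{equation}\label{eq:hs}
|\ip{\Phi(B_i)}{\Phi(B_j)}-\ip{B_i}{B_j}|\leq\epsilon\|B_i\|_2\|B_j\|_2\qquad\text{for all }i,j.
\end{equation}
For $m=\infty$ we require one map to satisfy this for all matrices of rank at most $r$.
\end{defi}

The next lemma is the source of the lower bounds in this section. Its idea is that positivity bounds the Schatten $1$-norm of $\Phi^*(xx^T)$, while the behaviour of $\Phi$ in low rank bounds the large eigenvalues of that matrix. The two bounds together force $\Phi$ to shrink a typical rank-one matrix.

\begin{lem}\label{lem:obstruction}
Let $\Phi:\Sym_n\to\Sym_d$ be positive and $1\leq s\leq n$. Suppose that $\|\Phi(B)\|_2\leq\kappa$ on $\Sigma_{n,s}$, and put $\beta=\|\Phi(I)\|_2/n$. For a uniformly random unit vector $u\in\R^n$,
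\[
\E\|\Phi(uu^T)\|_2^2\leq\beta^2+3\kappa^2\frac{d^2}{n^2}+3\kappa\beta\frac{d^{3/2}}{n\sqrt s}.
\]
\end{lem}
\begin{proof}
We start with an averaging argument like the one in \cite{HMS11}. For symmetric $M$ we have $\E(u^TMu)^2=(2\|M\|_2^2+(\Tr M)^2)/(n(n+2))$. Take $M=\Phi^*(F)$ and sum over an orthonormal basis of matrices $F\in\Sym_d$. With $N$ the trace of the operator $\Phi^*\Phi$, this gives
\begin{equation}\label{eq:average}
\E\|\Phi(uu^T)\|_2^2=\frac{2N+\|\Phi(I)\|_2^2}{n(n+2)}\leq\beta^2+\frac{2N}{n^2}.
\end{equation}
Let $x\in\R^d$ be a uniformly random unit vector and $P_x=\Phi^*(xx^T)$. The same identity for $\Phi^*$ yields
\begin{equation}\label{eq:averagedual}
2N\leq d(d+2)\,\E\|P_x\|_2^2\leq3d^2\,\E\|P_x\|_2^2.
\end{equation}
By positivity, $P_x$ has eigenvalues $\lambda_1\geq\dots\geq\lambda_n\geq0$. Let $H$ be the part of its spectral decomposition that belongs to $\lambda_1,\dots,\lambda_s$. Then
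\[
\|H\|_2^2=\ip{P_x}H=x^T\Phi(H)x\leq\kappa\|H\|_2.
\]
Hence $\|H\|_2\leq\kappa$ and $\lambda_s\leq\kappa/\sqrt s$, so that
\[
\|P_x\|_2^2\leq\kappa^2+\frac\kappa{\sqrt s}\Tr P_x.
\]
Finally, $\E\Tr P_x=\Tr\Phi(I)/d\leq\beta n/\sqrt d$. Inserting these bounds into \eqref{eq:averagedual} and \eqref{eq:average} proves the lemma.
\end{proof}

For the upper bound, the number $K$ of terms trades a bias against fluctuations.

\begin{lem}\label{lem:gauss}
Let $\Phi_S$ be a Gaussian sketch with $K\leq d$ terms and $\Phi=\Phi_S/(d\sqrt K)$. Let $B_1,\dots,B_m\in\Sym_D$ and $\ell=\log(2m)$. With probability at least $9/10$, for all $i$,
\[
\big|\|\Phi(B_i)\|_2-\|B_i\|_2\big|\leq\sqrt{\frac Kd}\,|\Tr B_i|+C\sqrt{\frac{\ell\,(d+\min\{\ell,D\})}{d^2K}}\;\|B_i\|_2.
\]
\end{lem}
\begin{proof}
We may assume $\|B_i\|_2=1$. Regard $S$ as a $d\times DK$ matrix and put $\tilde B_i=I_K\otimes B_i$, so that $\Phi_S(B_i)=S\tilde B_iS^T$. Let $f_i(S)=\|S\tilde B_iS^T\|_2$.

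We first show that, for $\Lambda=C\sqrt{d+\min\{\ell,D\}}$, the set
\[
\Omega=\{S:\|S\tilde B_i\|_\infty\leq\Lambda\text{ for all }i\}
\]
has probability at least $0.95$. The function $\|S\tilde B_i\|_\infty$ is $1$-Lipschitz and has mean at most $2\sqrt d$ by (G2). If $\ell\leq D$, then (G1) and a union bound suffice. If $\ell>D$, we use that $B_i^2$ is a convex combination of rank-one projections. This gives
\[
\|S\tilde B_i\|_\infty^2=\|\Phi_S(B_i^2)\|_\infty\leq\max_{|u|=1}\|G_u\|_\infty^2.
\]
The maximum of $\|G_u\|_\infty$ over the sphere is at most twice its maximum over a $1/2$-net. By (G1) and (G2), it is at most $C\sqrt{d+D}$ with probability at least $0.95$.

The identity
\[
S\tilde B_iS^T-S'\tilde B_iS'^T=(S-S')\tilde B_iS^T+S'\tilde B_i(S-S')^T
\]
shows that $f_i$ is $2\Lambda$-Lipschitz on $\Omega$. Extend $f_i|_\Omega$ to a $2\Lambda$-Lipschitz function $g_i$ on the whole space. By (G1), the event $\Omega'$ that $|g_i-\E g_i|\leq C\Lambda\sqrt\ell$ for all $i$ has probability at least $0.95$.

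It remains to locate $\E g_i$. Summing the second moments of the entries of $S\tilde B_iS^T$ gives
\[
\E f_i^2=d(d+1)K+dK^2(\Tr B_i)^2.
\]
The identity above also gives $|\nabla f_i|\leq2\|S\tilde B_i\|_\infty$, so $\Var f_i\leq Cd$ by (G1). By Chebyshev's inequality, for each fixed $i$,
\[
|f_i-d\sqrt K|\leq K\sqrt d\,|\Tr B_i|+C\sqrt d
\]
with probability at least $1/2$. This event meets $\Omega\cap\Omega'$, and therefore
\[
|\E g_i-d\sqrt K|\leq K\sqrt d\,|\Tr B_i|+C\Lambda\sqrt\ell.
\]
On $\Omega\cap\Omega'$ the same bound, with a larger $C$, then holds for every $f_i$ in place of $\E g_i$. Dividing by $d\sqrt K$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:hs}
Let $0<\epsilon\leq1/4$, $1\leq r\leq D$ and $r<m\leq\infty$. Put $L=\min\{\log m,rD\}$. Then
\[
d_\epsilon(D,r,m)=\Theta\Big(\min\Big\{D,\ r+\big(rL\min\{L,D\}\big)^{1/3}\Big\}\Big).
\]
The constant in the lower bound is absolute, and the one in the upper bound depends only on $\epsilon$. In particular, $d_\epsilon(D,r,\infty)=\Theta(\min\{D,(rD)^{2/3}\})$ for fixed $\epsilon$.
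\end{thm}
\begin{proof}
\emph{Upper bound.} Normalize $\|B_i\|_2=1$. By polarization, \eqref{eq:hs} follows if $\Phi$ preserves the $2$-norms of all $B_i\pm B_j$ with relative error $\epsilon/3$. If $\log m\leq rD$, we apply Lemma \ref{lem:gauss} to these matrices. Otherwise we apply it to an $\epsilon/20$-net of $\Sigma_{D,2r}$. By Lemma \ref{lem:net}, an error of $\epsilon/20$ on this net gives an error below $\epsilon/3$ on all of $\Sigma_{D,2r}$.

In both cases $\ell\leq C_\epsilon L$, where $C_\epsilon$ denotes constants depending only on $\epsilon$. Each matrix $B$ involved satisfies $|\Tr B|\leq\sqrt{2r}\,\|B\|_2$. With $K=\lfloor c\epsilon^2d/r\rfloor$, the relative error is at most $\epsilon/20$ as soon as
\[
d\geq C_\epsilon\Big(r+\sqrt{rL}+\big(rL\min\{L,D\}\big)^{1/3}\Big).
\]
The middle term can be dropped. If $L\leq D$, it is a weighted geometric mean of $r$ and $(rL^2)^{1/3}$. If $L>D$ and $rL\leq D^2$, it is at most $(rLD)^{1/3}$. In the remaining case the claimed bound is $D$, which the identity map always attains.

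\emph{Lower bound.} First take the matrices $e_ie_i^T$ for $i\leq r$ and their sum $P$, as in \cite[Theorem 3.2]{BS19}. Since $\Tr Y\geq\|Y\|_2$ for $Y\geq0$, \eqref{eq:hs} implies
\[
r\sqrt{1-\epsilon}\leq\Tr\Phi(P)\leq\sqrt d\,\|\Phi(P)\|_2\leq\sqrt{(1+\epsilon)dr}.
\]
Thus $d\geq3r/5$.

Now put $n=\min\{\lfloor L/20\rfloor,D\}$. If $n<\max\{r,4\}$, then $D<4$ or $L<80r$, and we are done. Otherwise let $s=\lfloor L/(20n)\rfloor$. We have $s=1$ if $n<D$, and $1\leq s\leq r\leq n$ in any case. We work in the upper left $n\times n$ block. Our family consists of a $1/40$-net of $\Sigma_{n,s}$ and of $j=\lceil n/r\rceil$ coordinate projections $Q_1,\dots,Q_j$, each of rank at most $r$, with sum $I_n$. Its size is at most $720^{3sn}+n\leq e^{20sn}\leq m$.

Let the positive map $\Phi$ satisfy \eqref{eq:hs} on this family. Lemma \ref{lem:net} gives $0.8\leq\|\Phi(B)\|_2\leq1.2$ on $\Sigma_{n,s}$. Moreover,
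\[
\|\Phi(I_n)\|_2^2\leq n+\frac14\Big(\sum_i\|Q_i\|_2\Big)^2\leq n+\frac{jn}4.
\]
As $j\leq\min\{n,2n/r\}$, the number $\beta=\|\Phi(I_n)\|_2/n$ satisfies $\beta^2\leq\min\{1/2,2/r\}$. Lemma \ref{lem:obstruction} now gives
\[
0.64\leq\frac12+C\frac{d^2}{n^2}+C\frac{d^{3/2}}{n\sqrt{rs}},
\]
and so $d\geq c\min\{n,(rsn^2)^{1/3}\}$. If $n<D$, then $rs\leq n$ and the second entry is the smaller one. Hence $d\geq c\min\{D,(rsn^2)^{1/3}\}$ in all cases. Since $sn\geq L/40$ and $n\geq\min\{L/40,D\}$, the theorem follows.
\end{proof}

It was asked in \cite{BS19} whether fewer than $D$ matrices can be compressed further. For $r<m\leq D$, Theorem \ref{thm:hs} gives the optimal order $r+(r\log^2m)^{1/3}$. It makes no claim about $m\leq r$.

We turn to errors in the Schatten $1$-norm. The next theorem is the universal form of \cite[Lemma 3.1]{BS19}, and it is sharp in $\epsilon$ as well.

\begin{thm}\label{thm:trace}
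Let $0<\epsilon\leq1/4$. The least $d$ for which a positive map $\Phi:\Sym_D\to\Sym_d$ satisfies
\begin{equation}\label{eq:trace}
|\ip{\Phi(A)}{\Phi(B)}-\ip AB|\leq\epsilon\|A\|_1\|B\|_1
\end{equation}
for all $A,B\in\Sym_D$ is $\Theta(\min\{D,(D/\epsilon)^{2/3}\})$, with absolute constants.
\end{thm}
\begin{proof}
\emph{Lower bound.} We may assume $D\geq4$. We may also assume $\epsilon\geq1/D$, since the claimed bound is already $D$ at $\epsilon=1/D$. By \eqref{eq:trace}, Lemma \ref{lem:obstruction} applies with $n=D$, $s=\lfloor1/\epsilon\rfloor$, $\kappa=\sqrt2$ and $\beta^2\leq1/D+\epsilon\leq2\epsilon$. It gives
\[
\frac34\leq\frac12+6\frac{d^2}{D^2}+C\epsilon\frac{d^{3/2}}D,
\]
which is the claim.

\emph{Upper bound.} Let $d=\lceil C_0(D/\epsilon)^{2/3}\rceil$ and $K=\lfloor c_0\epsilon d\rfloor$, where $c_0$ is small and $C_0$ is large in terms of $c_0$. If $d>D$, we use the identity map. Otherwise $\epsilon^2d^2\geq C_0^3D$. It follows that $K\geq c_0\epsilon d/2$ and $dK\geq400D$.

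Take a Gaussian sketch with $K$ terms and write
\[
G_u^TG_v=d\,(u^THv)\,I_K+R(u,v),\qquad\Tr R(u,v)=0.
\]
Here $R$ is bilinear and $H=(dK)^{-1}\sum_kS_k^TS_k$. By (G1) and (G2), applied to the $dK\times D$ matrix obtained by stacking the $S_k$, we have $H\geq I/2$ with probability at least $0.9$.

Next we bound $R$. Let $u,v$ be orthonormal. Given $G_u$, the function $\|G_u^TG_v\|_2$ of $G_v$ is $\|G_u\|_\infty$-Lipschitz and has mean at most $\sqrt K\|G_u\|_2$. Three applications of (G1) show that
\[
\|R(u,v)\|_2\leq\|G_u^TG_v\|_2\leq\sqrt K\big(\sqrt{dK}+t\big)+t\big(2\sqrt d+t\big)
\]
except with probability $3e^{-t^2/2}$. For $t=C\sqrt D$ the right side is at most $\rho:=K\sqrt d+C'D$, because $K\leq d\leq D$. By (G3) and Markov's inequality, $\|R(e_1,e_1)\|_2\leq4\rho$ with probability at least $7/8$. For arbitrary unit vectors $u,v$,
\begin{align*}
R(u,u)&=R(e_1,e_1)+\tfrac12\big(R(u+e_1,u-e_1)+R(u+e_1,u-e_1)^T\big),\\
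R(u,v)&=\ip uvR(u,u)+R(u,v-\ip uvu).
\end{align*}
The pairs $(u+e_1,u-e_1)$ and $(u,v-\ip uvu)$ are orthogonal. As $u,v$ run through a $1/4$-net of the sphere, at most $2\cdot12^{2D}$ such pairs occur. By a union bound there is an $S$ with $H\geq I/2$ and $\|R(u,v)\|_2\leq7\rho$ on the net. Bilinearity then gives $\|R(u,v)\|_2\leq14\rho|u||v|$ for all $u,v$.

Let $T=H^{-1/2}$ and $\Phi(X)=\Phi_S(TXT)/(d\sqrt K)$. Since $R$ is traceless, unit vectors $u,v$ satisfy
\[
\ip{\Phi(uu^T)}{\Phi(vv^T)}=\frac{\|G_{Tu}^TG_{Tv}\|_2^2}{d^2K}=\ip uv^2+\frac{\|R(Tu,Tv)\|_2^2}{d^2K}.
\]
The last term is at most
\[
C\Big(\frac Kd+\frac{D^2}{d^2K}\Big)\leq C\Big(c_0+\frac2{c_0C_0^3}\Big)\epsilon\leq\epsilon.
\]
Expanding $A$ and $B$ in their eigenvectors gives \eqref{eq:trace}.
\end{proof}

\begin{cor}
Fix $0<\epsilon\leq1/4$ and let $m\geq2$. The least $d$ such that any $m$ matrices in $\Sym_D$, of any rank, admit a positive map satisfying \eqref{eq:trace} on all their pairs is $\Theta(\min\{\log m,D\}^{2/3})$.
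\end{cor}
\begin{proof}
The lower bound is Theorem \ref{thm:hs} with $r=1$, and the bound $O(D^{2/3})$ is Theorem \ref{thm:trace}. For the bound $O((\log m)^{2/3})$, normalize $\|B_i\|_1=1$, apply Lemma \ref{lem:gauss} to the matrices $B_i\pm B_j$ with $K=\lfloor c\epsilon^2d\rfloor$, and polarize.
\end{proof}

\section{Sketching linear matrix inequalities exactly}\label{sec:lmi}

The dimension in \cite[Theorem 4.2]{BS19} depends on the margin by which an LMI is infeasible, and this margin is usually unknown. Here we consider universal sketches that need no margin. To make the lower bound stronger, we allow the sketched LMI to contain auxiliary variables.

\begin{defi}[Exact sketch]
Let $\Phi:\Sym_D\to\Sym_d$ be linear and let $\mathcal L\subseteq\Sym_d$ be a linear subspace. The pair $(\Phi,\mathcal L)$ is an exact sketch in rank $r$ if every $X\in\Sym_D$ of rank at most $r$ satisfies
\[
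X\geq0\quad\Longleftrightarrow\quad\Phi(X)+Z\geq0\ \text{ for some }Z\in\mathcal L.
\]
\end{defi}

If $\mathcal L=\{0\}$, then $\Phi$ is positive. In that case the LMIs $\sum_ic_iB_i-A\geq0$ and $\sum_ic_i\Phi(B_i)-\Phi(A)\geq0$ agree at every $c$ for which $\sum_ic_iB_i-A$ has rank at most $r$. In particular, they have the same solutions if the data has total rank at most $r$. For a single LMI of total rank at most $r$, conjugation with a Gaussian $r\times D$ matrix achieves this almost surely. The difficulty lies in handling all of them with one map.

Fix an exact sketch in rank $r$, where $2\leq r\leq D$. For each $v\in\R^D$ choose $Z_v\geq0$ in $\Phi(vv^T)+\mathcal L$. The choice can be made semialgebraic in $v$, and then $v\mapsto Z_v$ is $C^1$ on some nonempty open set \cite[Chapters 6 and 7]{vdD98}. Let $W_v$ be the range of $Z_v$. For $j\leq r-1$ we have
\begin{equation}\label{eq:coverfree}
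v\notin\spn\{u_1,\dots,u_j\}\quad\Longrightarrow\quad W_v\not\subseteq W_{u_1}+\dots+W_{u_j}.
\end{equation}
Indeed, an inclusion would give $M\sum_iZ_{u_i}-Z_v\geq0$ for large $M$. Exactness would then imply $M\sum_iu_iu_i^T-vv^T\geq0$. This fails on a vector that is orthogonal to all $u_i$ but not to $v$.

Inclusions of ranges have been used to bound the size of LMIs before, for example in \cite{LT12,Ave19}. Property \eqref{eq:coverfree} makes $(W_v)$ a continuous analogue of a cover-free family of sets \cite{DR82}. We adapt the method of \cite{Fur96}, which cuts a member of such a family into pieces and covers each piece by another member. Counting dimensions will replace counting subsets.

Define subspaces of $\R^d$ greedily, starting from $V_0=\{0\}$. Given $V_q$, let
\[
k_q=\max_v\dim\big((W_v+V_q)/V_q\big),
\]
let $a_{q+1}$ be a maximizer, and put $V_{q+1}=V_q+W_{a_{q+1}}$. Write $d_q=d-\dim V_q$. The sequence $k_q$ is nonincreasing, and $k_{r-1}\geq1$ by \eqref{eq:coverfree}. Furthermore,
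\begin{equation}\label{eq:greedy}
d=d_q+k_0+\dots+k_{q-1}\geq d_q+qk_q.
\end{equation}

\begin{lem}\label{lem:pieces}
Let $q\geq0$ and $s\geq1$ be integers with $q+s\leq r-1$. There is an integer $t$ with $1\leq t\leq\lceil k_q/s\rceil$ and
\[
t(d_q-t)\geq D-q-s.
\]
\end{lem}
\begin{proof}
Let $\bar W_v$ be the image of $W_v$ in $\R^d/V_q\cong\R^{d_q}$. In the open set where $Z_v$ is $C^1$, take a point at which $\dim\bar W_v$ is maximal. On a neighbourhood $O$ of this point, the images of a fixed set of columns of $Z_v$ form a basis of $\bar W_v$. Divide these columns into $s$ groups of sizes $t_i\leq\lceil k_q/s\rceil$, some of which may be empty. Their spans define $C^1$ maps $\pi_i:O\to\Gr(t_i,d_q)$ with
\[
\bar W_v=\pi_1(v)+\dots+\pi_s(v).
\]
By shrinking $O$ once for each $i$, we may assume that the derivative of each $\pi_i$ has constant rank.

Let $U=\spn\{a_1,\dots,a_q\}$ and pick $v\in O\setminus U$. By the constant rank theorem, the fibre of $\pi_i$ through $v$ is a $C^1$ manifold. Its tangent space $T_i$ at $v$ has dimension at least $D-t_i(d_q-t_i)$.

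Suppose that the lemma is false. Then $\dim T_i\geq q+s+1$ for all $i$; for $t_i=0$ this holds because $D\geq r$. We can therefore choose $h_i\in T_i$ one after another so that $v,h_1,\dots,h_s$ are linearly independent modulo $U$. The $i$-th fibre contains points $u_i=v+\tau h_i+o(\tau)$ as $\tau\to0$. For small $\tau\neq0$, the vectors $v$ and $(u_i-v)/\tau$, $i\leq s$, are still independent modulo $U$. Hence
\[
v\notin\spn\{a_1,\dots,a_q,u_1,\dots,u_s\}.
\]
On the other hand, $\pi_i(v)=\pi_i(u_i)\subseteq\bar W_{u_i}$ for every $i$, and so
\[
W_v\subseteq W_{a_1}+\dots+W_{a_q}+W_{u_1}+\dots+W_{u_s}.
\]
This contradicts \eqref{eq:coverfree}.
\end{proof}

\begin{thm}\label{thm:lmi}
Let $2\leq r\leq D$.
\begin{enumerate}
\item[(a)] Every exact sketch in rank $r$ has $d\geq(r-1)\sqrt{D-r+1}-(r-1)^2/4$.
\item[(b)] If $r(r+1)/2>D$, every exact sketch in rank $r$ has $d\geq D$.
\item[(c)] There is an exact sketch in rank $r$ with $\mathcal L=\{0\}$ and $d\leq\min\{D,2r\sqrt D\}$.
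\end{enumerate}
Consequently, the least dimension of an exact sketch in rank $r$ is $\Theta(\min\{D,r\sqrt D\})$, with or without auxiliary variables.
\end{thm}
\begin{proof}
(a) Apply Lemma \ref{lem:pieces} with $q=\lfloor(r-1)/2\rfloor$ and $s=r-1-q$. The resulting $t$ satisfies $k_q\geq s(t-1)$ and $d_q\geq t+(D-r+1)/t$. By \eqref{eq:greedy},
\[
d\geq\frac{D-r+1}t+(qs+1)t-qs\geq2\sqrt{(qs+1)(D-r+1)}-qs.
\]
The claim follows because $qs\leq(r-1)^2/4\leq qs+1$.

(b) Suppose that $d<D$ and let $1\leq q\leq r-1$. If $k_q\leq r-1-q$, we may apply Lemma \ref{lem:pieces} with $s=k_q$. Then $t=1$, so $d_q\geq D-q-k_q+1$. By \eqref{eq:greedy},
\[
d\geq D+(q-1)(k_q-1)\geq D,
\]
a contradiction. Thus $k_q\geq r-q$ for $1\leq q\leq r-1$, and $k_0\geq k_1\geq r-1$. We obtain
\[
D-1\geq d\geq k_0+\dots+k_{r-1}\geq\frac{r(r+1)}2-1.
\]

(c) If $2r\sqrt D\geq D$, take the identity map. Otherwise let
\[
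K=\lceil\sqrt D\,\rceil,\qquad d=\lfloor2r\sqrt D\rfloor,\qquad w=(r-1)K.
\]
Then $d-w\geq r\sqrt D+\sqrt D-r\geq r\sqrt D$, and so $K(d-w)>r(D-r)$. For a subspace $U\subseteq\R^D$ write $S(U)=S_1U+\dots+S_KU$. We claim that almost every $S$ satisfies
\begin{equation}\label{eq:expand}
\dim S(U)>(j-1)K\qquad\text{whenever }1\leq j=\dim U\leq r.
\end{equation}
This is the usual parameter count for generic dimension expanders; compare \cite{Rei22}. Adding a vector to $U$ raises $\dim S(U)$ by at most $K$, so it is enough to treat $j=r$. The triples $(U,W,S)$ with $S(U)\subseteq W$ form a vector bundle over $\Gr(r,D)\times\Gr(w,d)$. Its dimension is
\[
r(D-r)+w(d-w)+KdD-rK(d-w)=KdD+r(D-r)-K(d-w)<KdD.
\]
Its projection to the $KdD$-dimensional space of all $S$ therefore has measure zero. This proves \eqref{eq:expand}.

Take such an $S$. The map $\Phi_S$ is positive, and for $P\geq0$ with range $U$ the range of $\Phi_S(P)$ is $S(U)$. Let $X$ have rank $j\leq r$, with positive and negative parts $X_+$ and $X_-$. Suppose that $X_-\neq0$ and $\Phi_S(X)\geq0$. Then the range of $\Phi_S(X_-)$ lies in that of $\Phi_S(X_+)$, which has dimension at most $(j-1)K$. So the range of $X$ violates \eqref{eq:expand}. Hence $\Phi_S$ is exact in rank $r$.

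For the final statement, by (b) we may assume $r(r+1)/2\leq D$. Then $(r-1)^2\leq2(D-r+1)$ and $D-r+1\geq D/2$, and (a) gives $d\geq r\sqrt D/5$.
\end{proof}

For $r\to\infty$ with $r=o(\sqrt D)$, the optimal dimension lies between $(1-o(1))r\sqrt D$ and $2r\sqrt D$. We do not know the correct constant.

\section{Approximating the value of all SDPs with one sketch}\label{sec:value}

In \cite{BS19}, a feasible point of the sketched SDP is obtained by sketching an optimal point $X^*$ of the original one. This route relies on \eqref{eq:trace}, so for universal sketches it is limited by Theorem \ref{thm:trace}. However, the feasible point need not depend linearly on $X^*$. As in \cite{Win04}, we build it from the range of the sketch of a rank-one matrix. A correction step then removes the error of first order.

\begin{lem}\label{lem:sandwich}
For $0<\epsilon\leq1$ there is a positive map $\Phi:\Sym_D\to\Sym_d$ with $d\leq\min\{D,C\sqrt D/\epsilon\}$ and the following property. For every $X\geq0$ there is a $Y\geq0$ with
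\[
X\leq\Phi^*(Y)\leq X+\epsilon\Tr(X)\,I.
\]
\end{lem}
\begin{proof}
The identity map gives $d=D$. For the other bound, take a Gaussian sketch with $K=\lceil\sqrt D\,\rceil$ terms and $d=\lceil C_0K/\epsilon\rceil$, where $C_0$ is large. For a unit vector $v$, let $G_v=Q_v(G_v^TG_v)^{1/2}$ be the polar decomposition, with $Q_v^TQ_v=I_K$. Consider the linear map
\[
E_v(u)=Q_v^TG_u-\sqrt d\,\ip uvI_K.
\]
The number $\|E_v(v)\|_2$ is the Euclidean distance from the vector of singular values of $G_v$ to $(\sqrt d,\dots,\sqrt d)$. It is therefore $1$-Lipschitz in $G_v$. It is also at most $\|G_v^TG_v-dI\|_2/\sqrt d$, so its mean is at most $\sqrt2K$ by (G3). Given $G_v$, the restriction of $E_v$ to $v^\perp$ is a standard Gaussian $K^2\times(D-1)$ matrix. Its operator norm has mean at most $2K$ by (G2). By (G1) with $t=C\sqrt D$ and a union bound, we can fix $S$ so that
\begin{equation}\label{eq:polar}
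\|E_v(u)\|_2\leq C_1K|u|
\end{equation}
for all $u\in\R^D$ and all $v$ in a $1/4$-net $\mathcal N$ of the sphere. The constant $C_1$ does not depend on $C_0$. Put $\theta=C_1\sqrt{K/d}$ and choose $C_0$ so that $\theta\leq\sqrt\epsilon/4$.

For $W\in\M_{d,K}$, define $z(W)\in\R^D$ and the linear map $R_W$ by the orthogonal decomposition
\[
W^TG_u=\ip u{z(W)}\frac{I_K}{\sqrt K}+R_W(u),\qquad\Tr R_W(u)=0.
\]
Both depend linearly on $W$. For $v\in\mathcal N$ and $W_v=Q_v/\sqrt{dK}$, inequality \eqref{eq:polar} gives
\[
|z(W_v)-v|\leq\theta,\qquad\|R_{W_v}(u)\|_2\leq\theta|u|.
\]
So every unit vector is within distance $1/2$ of some $z(W_v)$. Applying this repeatedly to the normalized remainder, we can write any unit vector $x$ as $\sum_{j\geq0}b_jz(W_{v_j})$ with $v_j\in\mathcal N$ and $0\leq b_j\leq2^{-j}$. The matrix $W=\sum_jb_jW_{v_j}$ satisfies $z(W)=x$ and $\|R_W(u)\|_2\leq2\theta|u|$. For $Y=WW^T$ we obtain
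\[
u^T\Phi_S^*(Y)u=\|W^TG_u\|_2^2=\ip ux^2+\|R_W(u)\|_2^2.
\]
Since $4\theta^2\leq\epsilon$, this proves the claim for $X=xx^T$. The general case follows by summing over a spectral decomposition of $X$.
\end{proof}

We now recall the three problems of \cite[Section 5]{BS19}, with a general map $\Phi$ and with $\epsilon$ in place of $3\epsilon$.

\begin{defi}[Original, relaxed and sketched value]
For $A,B_1,\dots,B_m\in\Sym_D$, $\gamma\in\R^m$ and $\epsilon,\eta>0$, put $\tilde\gamma_i=\gamma_i+\epsilon\eta\|B_i\|_1$ and
\begin{align*}
\alpha&=\sup\{\ip AX: X\geq0,\ \ip{B_i}X\leq\gamma_i\text{ for all }i\},\\
\tilde\alpha&=\sup\{\ip AX: X\geq0,\ \ip{B_i}X\leq\tilde\gamma_i\text{ for all }i\},\\
\alpha_\Phi&=\sup\{\ip{\Phi(A)}Y: Y\geq0,\ \ip{\Phi(B_i)}Y\leq\tilde\gamma_i\text{ for all }i\}.
\end{align*}
\end{defi}

\begin{thm}\label{thm:value}
Let $0<\epsilon\leq1/8$. Consider linear maps $\Phi:\Sym_D\to\Sym_d$ such that
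\begin{equation}\label{eq:value}
\alpha-\epsilon\eta\|A\|_1\leq\alpha_\Phi\leq\tilde\alpha
\end{equation}
for all $m$ and all data for which $\alpha$ is attained at a point of trace at most $\eta$. The least $d$ for which such a map exists is $\Theta(\min\{D,\sqrt D/\epsilon\})$, with absolute constants. The upper bound is attained by a positive map.
\end{thm}
\begin{proof}
Take $\Phi$ from Lemma \ref{lem:sandwich}. For an optimal point $X^*$ of trace at most $\eta$, there is a $Y\geq0$ with $\|\Phi^*(Y)-X^*\|_\infty\leq\epsilon\eta$. By H\"older's inequality, $Y$ is feasible for the sketched problem and has value at least $\alpha-\epsilon\eta\|A\|_1$. Conversely, if $Y$ is feasible for the sketched problem, then $\Phi^*(Y)$ is feasible for the relaxed problem and has the same value. This proves \eqref{eq:value}.

The lower bound is a width estimate of a standard kind; see \cite{HPV20} for the Gelfand numbers of Schatten classes. Let $\Phi$ satisfy \eqref{eq:value} and let $N\in\ker\Phi$. Take $A=\pm N$, the single constraint $\Tr X\leq1$, and $\eta=1$. Then $\alpha_\Phi=0$, and \eqref{eq:value} yields $\|N\|_\infty\leq\epsilon\|N\|_1$.

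Let $\Pi$ be the orthogonal projection onto $(\ker\Phi)^\perp$, which has rank at most $d(d+1)/2$. The matrices $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$, $i<j$, form an orthonormal basis of $\Sym_D$. By averaging, one of them, say $F$, has $\|\Pi F\|_2\leq\sqrt2\,d/D$. Suppose that $d\leq D/4$ and put $N=F-\Pi F$. Then
\[
\|N\|_\infty\geq\frac1{\sqrt2}-\frac{\sqrt2}4=\frac{\sqrt2}4,\qquad\|N\|_1\leq\sqrt2\Big(1+\frac d{\sqrt D}\Big).
\]
Hence $1/4\leq\epsilon(1+d/\sqrt D)$, which gives $d\geq\sqrt D/(8\epsilon)$.
\end{proof}

The estimates for $\tilde\alpha-\alpha$ in \cite[Section 5]{BS19} do not involve the sketch, so they can be combined with \eqref{eq:value} under the hypotheses stated there. Lemma \ref{lem:sandwich} also gives a universal version of \cite[Theorem 4.2]{BS19}, with no restriction on the rank. Suppose that $\rho\geq0$ has trace one, that $\ip\rho{B_i}\leq-\epsilon\|B_i\|_1$ for all $i$, and that $\ip\rho A>\epsilon\|A\|_1$. The matrix $Y$ that the lemma assigns to $\rho$ satisfies $\ip Y{\Phi(B_i)}\leq0<\ip Y{\Phi(A)}$. So the LMI $\sum_ic_i\Phi(B_i)-\Phi(A)\geq0$ has no solution with all $c_i\geq0$.

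\section{Complexity and memory requirements}\label{sec:memory}

A sketched matrix has $\Theta(d^2)$ entries. For $2\leq r\leq\sqrt D$ and fixed error, an unrestricted linear sketch of the matrices of rank at most $r$ can make do with $O(rD)$ entries \cite{CP11}. By Theorem \ref{thm:hs}, an optimal universal positive sketch of their Hilbert-Schmidt products has $\Theta((rD)^{4/3})$ entries. By Theorem \ref{thm:lmi}, an optimal sketch that decides positive semidefiniteness through an LMI has $\Theta(r^2D)$ entries. Both numbers reach $D^2$ at $r=\sqrt D$. For the value of an SDP, on the other hand, Theorem \ref{thm:value} gives $\Theta(\min\{D^2,D/\epsilon^2\})$ entries per constraint, and its lower bound does not use positivity.

Our upper bounds concern the size of the sketched problem and do not reduce the time needed to form it. A map $\Phi_S$ with $K$ terms is described by $KdD$ numbers, and applying it to a dense matrix takes $O(KdD^2)$ operations. For Theorem \ref{thm:value}, the map and the sketched SDP together occupy $O(D^2/\epsilon+mD/\epsilon^2)$ entries. This is smaller than the $\Theta(mD^2)$ entries of a dense original problem when $m\gg1/\epsilon$ and $\epsilon\gg D^{-1/2}$. The map is drawn once and can be reused for all problems of dimension $D$, including those whose constraints are chosen after seeing it. We have no explicit construction that attains any of the three optimal dimensions in the range where it is $o(D)$.

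\end{document}
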